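# Catalytic black box work extraction and the maximum entropy principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated catalyst unlocks the whole free energy of a known state in a single shot, whereas a catalyst that must survive every input adds nothing to Gibbs-preserving operations. We study the cases in between, where the input is drawn from a black box and the catalyst must be returned exactly for each state in the box. For finite-dimensional systems and arbitrary boxes, we show that catalytic Gibbs-preserving operations can approximate a channel if and only if it does not increase the free energy of any state in the *affine hull* of the box. The one-shot extractable work at vanishing error is therefore the free energy of the state selected by Jaynes' principle. In particular, one expectation value of a full-rank state can replace its entire description. For Gibbs-preserving covariant operations and limits of thermal operations, only conserved observables count, provided that the catalyst is incoherent or the box satisfies a stationarity condition. This condition holds, for example, if the box is defined by the means of commuting observables and contains a full-rank state.

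---

***Introduction.—*** The work that can be drawn from a single small system depends on what the experimenter may borrow. Without assistance, a full-rank state yields no work as the failure probability tends to zero [1]. The situation changes with a correlated catalyst, an auxiliary system whose reduced state is returned exactly. The free energy is then the only constraint on state conversion. This was shown for classical states by Müller [2] and for quantum states under Gibbs-preserving operations by Shiraishi and Sagawa [3]. Under a condition on coherent modes, it extends to Gibbs-preserving covariant operations [4] and thermal operations [5].

These results assume an exactly known input. The quantum constructions follow Ref. [6] and store copies of the input inside the catalyst, so a different input spoils it. Son et al. [7] showed that some fragility is unavoidable. A catalyst returned on an open set of inputs is returned on all inputs, and it then gives no advantage to Gibbs-preserving operations. To our knowledge, the regime between complete knowledge and complete robustness has not been characterized.

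A framework for partial knowledge was introduced by Watanabe and Takagi [8]. The input is picked from a known set $S$, the black box, and one protocol has to serve every element. Under Gibbs-preserving operations, they found that the asymptotic work rate is the minimum free energy over $S$ when all copies are identical (see also Ref. [9]). It is the minimum over the convex hull of $S$ when the copies vary. For a known state, a catalyst delivers the asymptotic rate in one shot. What does a catalyst deliver for a black box?

Here, we show that the answer is in general neither of these rates. Under Gibbs-preserving operations it is the minimum over all states in the affine hull of $S$. This follows from a characterization of the implementable channels for every finite-dimensional box. Its two extreme cases are the theorem of Ref. [3] and the thermodynamic no-go result of Ref. [7]. Our catalyst holds no copies of the input, and the proof uses no Stein's lemma. We also determine the work under covariant and thermal operations when the catalyst is incoherent, and we give a condition on the box under which coherent catalysts cannot do better.

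The result gives an operational meaning to Jaynes' principle [10]. The closest earlier derivation is due to Boes et al. [11]. They treat commuting observables in a noncatalytic model that conserves energy on average, and their equivalence fails under exact energy conservation.

***Catalytic protocols for a black box.—*** All systems in a protocol are finite dimensional, $0<\beta<\infty$, and logarithms are natural. We write $\tau$ for the Gibbs state of the system at hand and $F(\rho)=D(\rho\|\tau)$ for the free energy above equilibrium in units of $1/\beta$.

We consider Gibbs-preserving operations (GPO), their time-translation covariant subclass (GPC), and thermal operations (TO). Throughout, TO includes limits of thermal operations with fixed input and output systems. The pinching $\mathcal P$ is the average over time translations, and a state is *incoherent* if it is fixed by $\mathcal P$.

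**Definition 1.** Let $S$ be a nonempty set of states on $A$. A *catalytic protocol* for $S$ in a class $\mathbb O$ consists of a system $C$ with a Hamiltonian, a state $\omega$ on $C$, and a channel $\mathcal E\in\mathbb O$ from $AC$ to $BC$ such that

$$
\operatorname{Tr}_B\mathcal E(\rho\otimes\omega)=\omega\qquad\forall\rho\in S. \tag{1}
$$

We write $\mathcal E_\omega(\rho)=\operatorname{Tr}_C\mathcal E(\rho\otimes\omega)$. A channel $\Lambda$ is *implementable on $S$* if, for every $\varepsilon>0$, some catalytic protocol satisfies $\|\mathcal E_\omega(\rho)-\Lambda(\rho)\|_1\le\varepsilon$ for all $\rho\in S$. A state is *preparable from $S$* if the constant channel with that output is implementable.

Condition (1) allows the catalyst to be reused indefinitely on fresh inputs that vary within the box.

Let $V$ be the real linear span of $S$, and let $\mathcal A(S)$ be the set of states in $V$. These are the states in the affine hull of $S$. Call an observable *known* if its mean is the same for all states in $S$. Then $\mathcal A(S)$ consists of the states that reproduce every known mean. The *Jaynes state* of the box is the unique minimizer

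$$
\sigma_S=\operatorname*{argmin}_{\rho\in\mathcal A(S)}F(\rho). \tag{2}
$$

It maximizes the entropy relative to $\tau$ subject to the known means. If the energy is known, it maximizes the von Neumann entropy.

***Catalysis under Gibbs-preserving operations.—*** Our main result is the following. (Proof in Appendix A.)

**Theorem 2.** *Let $S$ be an arbitrary black box. A channel $\Lambda$ from $A$ to $B$ is implementable on $S$ under GPO if and only if*

$$
F(\Lambda(\rho))\le F(\rho)\qquad\forall\rho\in\mathcal A(S). \tag{3}
$$

*In that case, for every $\varepsilon>0$ there is a catalytic protocol with*

$$
\|\mathcal E(\,\cdot\otimes\omega)-\Lambda(\cdot)\otimes\omega\|_\diamond\le\varepsilon. \tag{4}
$$

Thus the correlation with the catalyst can be made arbitrarily small, while its return and the preservation of the Gibbs state are exact. If $\tau\in\mathcal A(S)$, condition (3) says that $\Lambda$ is itself Gibbs-preserving, which recovers the no-go result of Ref. [7]. A singleton box and a constant channel give the theorem of Ref. [3].

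Necessity follows from linearity and the standard superadditivity argument [12]. For sufficiency we start from a translation-invariant weight [13, 14], driven by a process tuned to one reference state, as in the analysis of mismatched initial states [15]. Such a weight is infinite dimensional, and its state changes in a way that depends on the input. We turn it into a finite catalyst in three steps.

1. Condition (3) lets us cancel the mean displacement of the weight for all inputs in $S$ at once.
2. We spread the weight over $L$ levels. Since there is no drift, its input-dependent disturbance splits into traceless local pieces of relative size $O(1/L)$. A rare operation cancels them exactly, with only a small violation of Gibbs preservation.
3. If $\tau\notin\mathcal A(S)$, some measurement is a fair coin on every state in $S$ and a biased coin on $\tau$. A random walk driven by this coin removes the violation exactly.

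***Catalytic black box work extraction.—*** As in Ref. [8], the battery is a qubit with Gibbs state $\mu_m=(1-\frac1m)|0\rangle\langle0|+\frac1m|1\rangle\langle1|$, where $m>1$. Let $\beta W^{\varepsilon}_{\mathbb O,\rm cat}(S)$ be the supremum of $\log m$ over catalytic protocols with $\langle1|\mathcal E_\omega(\rho)|1\rangle\ge1-\varepsilon$ for all $\rho\in S$. Let $W_{\mathbb O,\rm cat}(S)$ be the limit of $W^{\varepsilon}_{\mathbb O,\rm cat}(S)$ as $\varepsilon\to0$. We denote the binary relative entropy by $d(\cdot\|\cdot)$. (Proof in Appendix B.)

**Theorem 3.** *For an arbitrary black box and $0<\varepsilon<1$, the quantity $\beta W^{\varepsilon}_{\rm GPO,cat}(S)$ is the supremum of $\log m$ such that some test $0\le M\le I$ satisfies*

$$
\operatorname{Tr}[M\rho]\ge1-\varepsilon\quad\forall\rho\in S,\qquad
d\big(\operatorname{Tr}[M\rho]\,\big\|\,1/m\big)\le F(\rho)\quad\forall\rho\in\mathcal A(S). \tag{5}
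$$

*Moreover,*

$$
\beta W_{\rm GPO,cat}(S)=\min_{\rho\in\mathcal A(S)}D(\rho\|\tau)=F(\sigma_S). \tag{6}
$$

The catalytic work can lie strictly below both asymptotic rates of Ref. [8]. Take two distinct diagonal qubit states whose excited populations both exceed the thermal one. Both asymptotic rates are positive. The line through the two states contains $\tau$, however, so the catalytic work is zero.

Other kinds of ignorance cost nothing.

**Corollary 4.** *Under GPO, a state $\rho'$ is preparable from $S$ if and only if $F(\rho')\le F(\sigma_S)$. Every full-rank state $\sigma\ne\tau$ is the Jaynes state of the box*

$$
S_\sigma=\{\rho:\operatorname{Tr}[\rho(\log\sigma-\log\tau)]=F(\sigma)\}.
$$

The first statement is Theorem 2 for constant channels. The second holds because $F(\rho)=D(\rho\|\sigma)+F(\sigma)$ on $S_\sigma$.

Hence every catalytic conversion from a full-rank state $\sigma\neq\tau$ of a $d$-level system can be made robust against preparation errors of any size in $d^2-2$ of the $d^2-1$ directions. The remaining direction cannot be added without losing all catalytic advantage.

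We can also let the input be completely unknown and supply a charged battery. The box $\{\rho\otimes|1\rangle\langle1|\}$, with $\rho$ arbitrary, satisfies $\mathcal A(S)=S$. Theorem 2 then gives the following.

**Corollary 5.** *Under GPO, one charged battery with Gibbs state $\mu_m$ suffices to implement $\Lambda$, to arbitrary accuracy in diamond norm and with a catalyst returned for every input $\rho$, if and only if*

$$
\log m\ge\max_\rho\,[F(\Lambda(\rho))-F(\rho)].
$$

The right-hand side is the thermodynamic capacity, known as the work cost per copy of many parallel uses of $\Lambda$ [16]. Corollary 5 gives it a meaning for a single use.

***Catalysis under covariant and thermal operations.—*** A covariant operation needs a clock to draw work from coherence [17]. For a known coherent input, the catalyst can provide one [5]. We show that many boxes prevent this.

We say that $S$ has a *rest point* if $\mathcal A(S)$ contains a full-rank state $\rho_0$ at which every known mean has zero time derivative:

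$$
\operatorname{Tr}\big[\rho_0[H_A,Q]\big]=0\quad\text{for all known }Q. \tag{7}
$$

Equivalently, $i[H_A,\rho_0]\in V$.

If $\mathcal A(S)$ contains a full-rank state, a rest point exists in two natural cases. One is that $S$ is invariant under time translations. The other is that the known observables commute with each other, whether or not they commute with $H_A$. In the second case, we obtain $\rho_0$ by dephasing the full-rank state in their common eigenbasis. (Proofs of the next two statements in Appendix C.)

**Lemma 6.** *Suppose that $S$ has a rest point. If $(\mathcal E,\omega)$ is a catalytic protocol for $S$ with $\mathcal E$ covariant, then so is $(\mathcal E,\mathcal P(\omega))$, and $\mathcal E_{\mathcal P(\omega)}=\mathcal E_\omega$.*

The proof adapts the method behind the no-broadcasting theorem for coherence [18, 19]. That theorem concerns incoherent inputs, whereas all states in $\mathcal A(S)$ may be coherent here. Other symmetry constraints on exactly returned catalysts appear in Ref. [20].

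**Theorem 7.** *Let $\mathbb O$ be GPC or TO. Suppose that $S$ has a rest point, or else that $S$ is arbitrary and only incoherent catalysts are allowed. Then an incoherent state $\rho'$ is preparable from $S$ if and only if $F(\rho')\le F(\sigma_{\mathcal P(S)})$, and*

$$
\beta W_{\mathbb O,\rm cat}(S)=\min_{\rho\in\mathcal A(\mathcal P(S))}D(\rho\|\tau). \tag{8}
$$

An observable $Y$ is known on $\mathcal P(S)$ exactly when $\mathcal P(Y)$ is known on $S$. Equation (8) is therefore Jaynes' principle applied to the known observables that are conserved.

For example, let $S=\{\rho:\operatorname{Tr}[\rho Q]=q\}$, where $q\neq\operatorname{Tr}[\tau Q]$ lies strictly between the extreme eigenvalues of $Q$. The known observables are spanned by $I$ and $Q$, so there is a rest point. GPO extracts $F(\sigma_S)>0$. GPC and TO extract the same amount if $[Q,H_A]=0$, and nothing otherwise. For known states these classes extract equal work, and asymptotically they are separated by error exponents [21]. For this box they can differ in the work itself.

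Two states already show the effect. For a qubit with nondegenerate energy eigenstates $|0\rangle,|1\rangle$, let

$$
\rho_\pm=\tau+c\,\big(e^{\pm i\phi}|0\rangle\langle1|+e^{\mp i\phi}|1\rangle\langle0|\big),\qquad 0<\phi<\pi/2,
$$

with small $c>0$. Their midpoint is a rest point, and $\mathcal P(\rho_\pm)=\tau$. Thermal operations therefore extract nothing, however small $\phi$ is, while GPO extracts the free energy of the midpoint. At $\phi=0$, thermal operations extract the whole free energy [5]. In particular, the hypothesis of Theorem 7 cannot simply be dropped.

***Conclusion.—*** We characterized the channels that catalytic Gibbs-preserving operations can implement on an arbitrary finite-dimensional black box. Together with Ref. [8], this gives three ways to use a box. Identical copies are limited by the worst state in $S$, varying copies by the worst state in its convex hull, and an exactly returned catalyst by the worst state in its affine hull.

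For covariant and thermal operations, we determined the work for incoherent catalysts, and for all catalysts when the box has a rest point. Coherent catalysts for general boxes without a rest point remain open. We have also made no attempt to minimize the size of the catalyst.

---

# Appendices

## Appendix A: Catalysis under Gibbs-preserving operations (Proof of Theorem 2)

### 1. Converse part and reductions

By linearity, Eq. (1) holds for every $\rho\in\mathcal A(S)$. Data processing and subadditivity of the entropy give

$$
F(\rho)+F(\omega)\ge F(\mathcal E(\rho\otimes\omega))\ge F(\mathcal E_\omega(\rho))+F(\omega). \tag{A1}
$$

Each $\rho\in\mathcal A(S)$ is a finite linear combination of elements of $S$. Hence $\mathcal E_\omega(\rho)\to\Lambda(\rho)$ as $\varepsilon\to0$, and (3) follows by continuity.

For the direct part, assume (3). If $\tau_A\in\mathcal A(S)$, then $\Lambda(\tau_A)=\tau_B$ and no catalyst is needed. We therefore assume $\tau_A\notin V$.

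We may also assume that all outputs of $\Lambda$ have full rank. Indeed, $(1-t)\Lambda+t\operatorname{Tr}[\cdot]\tau_B$ satisfies (3) by convexity of $F$, and it tends to $\Lambda$ as $t\to0$.

### 2. An infinite weight without drift

For a full-rank state $\sigma$, define

$$
\Theta_\sigma=\log\sigma-\log\tau_A-\Lambda^\dagger\big(\log\Lambda(\sigma)-\log\tau_B\big).
$$

**Lemma S.1.** *For every $h>0$ there is a full-rank state $\sigma$ with $\operatorname{Tr}[\rho\,\Theta_\sigma]\ge-h$ for all $\rho\in\mathcal A(S)$.*

*Proof.* Put $f(\rho)=F(\rho)-F(\Lambda(\rho))$. Then $f(\sigma)=\operatorname{Tr}[\sigma\Theta_\sigma]$, and the derivative of $f$ at $\sigma$ in a traceless direction $X$ is $\operatorname{Tr}[X\Theta_\sigma]$.

Let $\sigma_t$ minimize $f$ on the compact convex set $(1-t)\mathcal A(S)+t\tau_A$. The derivative toward $(1-t)\rho+t\tau_A$ is nonnegative, so

$$
(1-t)\operatorname{Tr}[\rho\,\Theta_{\sigma_t}]\ge f(\sigma_t)-t\|\Theta_{\sigma_t}\|\qquad\forall\rho\in\mathcal A(S).
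$$

Since $\sigma_t\ge t\tau_A$, we have $\|\Theta_{\sigma_t}\|=O(\log(1/t))$. Condition (3) and uniform continuity give $\liminf_{t\to0}f(\sigma_t)\ge0$. A small $t$ proves the claim. ∎

The weight is $\ell^2(\mathbb Z)$, with position $\hat x$, shift $\Delta|x\rangle=|x+1\rangle$, and unnormalized Gibbs operator $\gamma=e^{-h\hat x}$. All infinite matrices below are banded. Their products are thus well defined, and inequalities are understood on finitely supported vectors. A *weight channel* of range $r$ is a channel with finitely many Kraus operators of the form

$$
K_j=\sum_{|w|\le r}K_{jw}\otimes\Delta^w,\qquad K_{jw}:\mathcal H_A\to\mathcal H_B .
$$

**Lemma S.2.** *For every $\eta>0$ there are $h>0$, a weight channel $\mathcal W$, and a state $\psi$ whose support is the span of the sites $0,\dots,n-1$ for some $n$, such that*

$$
\mathcal W(\tau_A\otimes\gamma)\le(1+\eta)\,\tau_B\otimes\gamma, \tag{A2}
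$$

$$
\|\mathcal W(\,\cdot\otimes\psi)-\Lambda(\cdot)\otimes\psi\|_\diamond\le\eta, \tag{A3}
$$

$$
\operatorname{Tr}[\hat x\,\mathcal W(\rho\otimes\psi)]=\operatorname{Tr}[\hat x\psi]\qquad\forall\rho\in S. \tag{A4}
$$

*Proof.* Fix $0<h<1$ and take $\sigma$ from Lemma S.1. For $\xi>0$, put $N_\xi=\lfloor-h^{-1}\log\xi\rfloor$, so that $\xi\le e^{-hN_\xi}\le e^h\xi$. For $N=\sum_kk\Pi_k$ with integer spectrum, define the unitary $\Delta^N=\sum_k\Pi_k\otimes\Delta^k$. It satisfies

$$
\Delta^N(\hat x+N)\Delta^{-N}=\hat x,\qquad \Delta^N(e^{-hN}\otimes\gamma)\Delta^{-N}=I\otimes\gamma. \tag{A5}
$$

Let $\mathcal W_0$ apply $U_1$, then $\Lambda\otimes\mathrm{id}$, then $U_2$, where

$$
U_1=\Delta^{-N_\sigma}\Delta^{N_{\tau_A}},\qquad U_2=\Delta^5\,\Delta^{-N_{\tau_B}}\Delta^{N_{\Lambda(\sigma)}}.
$$

By (A5), $U_1(\tau_A\otimes\gamma)U_1^\dagger\le e^h\sigma\otimes\gamma$ and $U_2(\Lambda(\sigma)\otimes\gamma)U_2^\dagger\le e^{6h}\tau_B\otimes\gamma$. Hence

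$$
\mathcal W_0(\tau_A\otimes\gamma)\le e^{7h}\tau_B\otimes\gamma .
$$

Let $|u_n\rangle$ be the uniform superposition of the sites $0,\dots,n-1$, and let $I_n$ be the projector onto their span. Set $\psi=(1-\frac1n)|u_n\rangle\langle u_n|+I_n/n^2$.

For fixed $w$ we have $\|\Delta^wu_n-u_n\|\to0$. Each $U_i$ is a finite sum $\sum_wU_{iw}\otimes\Delta^w$ with $\sum_wU_{iw}=I$. As $n\to\infty$, its action on $(\,\cdot\,)\otimes\psi$ therefore differs from the trivial action by a vanishing amount in diamond norm. In particular,

$$
\|\mathcal W_0(\,\cdot\otimes\psi)-\Lambda(\cdot)\otimes\psi\|_\diamond\to0 .
$$

Write the mean displacement of the weight under $\mathcal W_0$ as $\operatorname{Tr}[\rho\,\Xi_n]$, with $\Xi_n$ Hermitian. By (A5), the unitary $\Delta^{-N'}\Delta^N$ changes the mean of $\hat x$ by $\langle N\rangle_{\rm before}-\langle N'\rangle_{\rm after}$. These are means of fixed operators on the finite system, so

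$$
\lim_{n\to\infty}\Xi_n=N_{\tau_A}-N_\sigma+\Lambda^\dagger(N_{\Lambda(\sigma)}-N_{\tau_B})+5I\ \ge\ h^{-1}\Theta_\sigma+3I .
$$

For large $n$ it follows that $\operatorname{Tr}[\rho\,\Xi_n]\ge1$ on $\mathcal A(S)$.

We claim that $\Xi_n+V^\perp$ contains a positive definite operator $\Xi^+$, where $V^\perp$ is the orthogonal complement among Hermitian operators. Otherwise, we can separate this affine space from the open cone of positive definite operators. This gives a nonzero $X\ge0$ with $X\in V$ and $\operatorname{Tr}[X\Xi_n]\le0$. Since $X/\operatorname{Tr}X\in\mathcal A(S)$, this is a contradiction.

Choose a positive integer $s$ so large that $E=\frac{1-h}{hs}\Xi^+\le I$. Let $\mathcal B$ measure $\{E,I-E\}$ on $A$, lower the weight by $s$ sites on the first outcome, and output $\tau_B$. This is a weight channel with $\mathcal B(\tau_A\otimes\gamma)\le\tau_B\otimes\gamma$.

The mixture $\mathcal W=(1-h)\mathcal W_0+h\mathcal B$ has mean displacement $(1-h)\operatorname{Tr}[\rho(\Xi_n-\Xi^+)]$, which vanishes on $S$. This proves (A4). Taking $h$ small and then $n$ large gives (A2) and (A3). ∎

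### 3. A finite weight that is returned exactly

Call $(\mathcal E,\omega)$ an *$\eta$-protocol* if $C$ is finite dimensional, $\omega$ has full rank, the channel $\mathcal E$ satisfies (1), the bound (4) holds with $\varepsilon=\eta$, and

$$
\mathcal E(\tau_A\otimes\tau_C)\le(1+\eta)\,\tau_B\otimes\tau_C .
$$

**Lemma S.3.** *An $\eta$-protocol exists for every $\eta>0$.*

*Proof.* Let $\eta<1/2$ and take $\mathcal W$ and $\psi$ from Lemma S.2. It suffices to construct a $6\eta$-protocol. We let an integer $L$ tend to infinity with these data fixed. The constants in $O(\cdot)$ do not depend on $L$ or on site indices.

*Truncation.* Put

$$
\psi_y=\Delta^y\psi\Delta^{-y},\qquad \Omega=\sum_{y=1}^L\psi_y,\qquad \Omega_\infty=\sum_{y\in\mathbb Z}\psi_y .
$$

Let $C$ be the span of the sites $1,\dots,L+n-1$, with $\beta H_C=h\hat x$. The state $\omega=\Omega/L$ has full rank on $C$.

Fix a Lipschitz function $\theta:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $[\eta,1-\eta]$ and vanishes outside $[\eta/2,1-\eta/2]$. Let $a=\sin\theta(\hat x/L)$ and $b=\cos\theta(\hat x/L)$, and define

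$$
\mathcal M(X)=\mathcal W(aXa)+\tau_B\otimes\operatorname{Tr}_A[bXb].
$$

For large $L$, this is a channel from $AC$ to $BC$, and $a\Omega a=a\Omega_\infty a$.

For a matrix $Y$ of fixed bandwidth, the $(x,x')$ block of $\mathcal W(\rho\otimes aYa)$ is

$$
\sum_{j,w,w'}K_{jw}\rho K_{jw'}^\dagger\;a_{x-w}\,a_{x'-w'}\,Y_{x-w,x'-w'}, \tag{A6}
$$

and $a_{x-w}a_{x'-w'}=a_xa_{x'}+O(1/L)$.

Take $Y=\gamma$. The difference $\mathcal W(\tau_A\otimes a\gamma a)-a\,\mathcal W(\tau_A\otimes\gamma)\,a$ has bandwidth $2r$, and its blocks are $O(1/L)\,e^{-h(x+x')/2}$. It is therefore at most $O(1/L)\,\tau_B\otimes\gamma$. Using (A2) and $a^2+b^2=I$, we obtain

$$
\mathcal M(\tau_A\otimes\tau_C)\le(1+\eta+O(1/L))\,\tau_B\otimes\tau_C. \tag{A7}
$$

*The disturbance.* Define $R(X)=\operatorname{Tr}_B\mathcal M(X\otimes\Omega)-\operatorname{Tr}[X]\,\Omega$. For $\rho\in S$,

$$
R(\rho)=\big[\operatorname{Tr}_B\mathcal W(\rho\otimes a\Omega_\infty a)-a\Omega_\infty a\big]+\big[a\Omega a+b\Omega b-\Omega\big].
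$$

Since $\Omega_\infty$ commutes with $\Delta$ and $\sum_jK_j^\dagger K_j=I$,

$$
\operatorname{Tr}_B\mathcal W(\rho\otimes\Omega_\infty)=\sum_{j,w,w'}\operatorname{Tr}[\rho K_{jw'}^\dagger K_{jw}]\,\Delta^{w-w'}\Omega_\infty=\Omega_\infty .
$$

This is the invariance underlying Ref. [13]. With (A6), it shows that the entries of the first bracket are $O(1/L)$.

The entries of the second bracket are $\Omega_{xx'}[\cos(\theta(x/L)-\theta(x'/L))-1]$. They are $O(1/L)$ and vanish on the diagonal. Both brackets vanish for $|x-x'|\ge n+2r$, and both are supported within distance $O(1)$ of the support of $a$.

We also need the partial sums $c_x(\rho)=\sum_{x'>x}R(\rho)_{x'x'}$ to be small. Let $\Pi_{>x}$ project onto the sites above $x$. Then

$$
c_x(\rho)=\operatorname{Tr}[(\rho\otimes a\Omega_\infty a)J_x],\qquad J_x=\sum_jK_j^\dagger[\Pi_{>x},K_j].
$$

The operators $J_x$ are translates of one another, and $J_x$ is supported within distance $2r$ of $x$. From $\sum_x[\Pi_{>x},\Delta^w]=[\hat x,\Delta^w]$ we get $\sum_xJ_x=\mathcal W^\dagger(\hat x)-\hat x$. Equation (A4) then gives

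$$
\operatorname{Tr}[(\rho\otimes\Omega_\infty)J_x]=\sum_y\operatorname{Tr}[(\rho\otimes\psi)J_{x-y}]=0 .
$$

Since $a$ varies by $O(1/L)$ on the support of $J_x$, we conclude that $c_x(\rho)=O(1/L)$.

Now $R(\rho)_{xx}=c_{x-1}(\rho)-c_x(\rho)$, so $R(\rho)=\sum_yR_y(\rho)$ with

$$
R_y(\rho)=c_y(\rho)\big(|y+1\rangle\langle y+1|-|y\rangle\langle y|\big)+\sum_{x>y}\big(R(\rho)_{yx}|y\rangle\langle x|+R(\rho)_{xy}|x\rangle\langle y|\big).
$$

Each $R_y(\rho)$ is Hermitian and traceless, has norm $O(1/L)$, and is supported on the window $\{y,\dots,y+n+2r\}$. It vanishes unless $y$ is within distance $O(1)$ of the support of $a$.

The map $R_y$ is linear on $V$. We extend it to all operators on $A$ by first projecting orthogonally onto $V+iV$. Expanding in a fixed basis of $V$ taken from $S$ shows that the extension has a Hermitian Choi operator of norm $O(1/L)$.

*Cancellation.* For $1\le i\le L$, define

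$$
P_i=\sum_{x}\frac{\langle x|\psi_i|x\rangle}{\langle x|\Omega|x\rangle}\,|x\rangle\langle x| .
$$

These operators form a POVM on $C$, and $\operatorname{Tr}[P_i\Omega]=1$. Put $v=2r+2$. For $2-v\le y\le L$, define

$$
T_y=\{y,\dots,y+v-1\}\cap\{1,\dots,L\},\qquad E_y=\frac1v\sum_{i\in T_y}P_i,\qquad \varphi_y=\frac1{|T_y|}\sum_{i\in T_y}\psi_i .
$$

Each $i$ belongs to exactly $v$ of the sets $T_y$. Hence $\{E_y\}$ is a POVM and $\sum_y\operatorname{Tr}[E_y\Omega]\,\varphi_y=\Omega$.

Whenever $R_y\ne0$, we have $|T_y|=v$. The state $\varphi_y$ is then a translate of one fixed state, and it is positive definite on the window $\{y,\dots,y+n+2r\}$. With $\nu=L^{-1/2}$, the maps

$$
\Gamma_y(X)=\operatorname{Tr}[X]\,\varphi_y-\frac{1-\nu}{\nu}R_y(X)
$$

therefore have positive Choi operators for large $L$. They preserve the trace, so they are channels. Define

$$
\mathcal G(X)=\tau_B\otimes\sum_y\Gamma_y(\operatorname{Tr}_C[E_yX]),\qquad \mathcal E=(1-\nu)\mathcal M+\nu\,\mathcal G .
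$$

For $\rho\in S$,

$$
\operatorname{Tr}_B\mathcal E(\rho\otimes\Omega)=(1-\nu)(\Omega+R(\rho))+\nu\Omega-(1-\nu)R(\rho)=\Omega,
$$

which is the exact return condition (1).

*Remaining bounds.* We have $\operatorname{Tr}[E_y\gamma]=O(e^{-hy})$, and $\Gamma_y(\tau_A)$ is a state supported within distance $O(1)$ of $y$. Thus $\mathcal G(\tau_A\otimes\tau_C)\le O(1)\,\tau_B\otimes\tau_C$. With (A7), this gives

$$
\mathcal E(\tau_A\otimes\tau_C)\le(1+\eta+O(L^{-1/2}))\,\tau_B\otimes\tau_C .
$$

Finally, a fraction $1-2\eta-O(1/L)$ of the states $\psi_y$ is supported where $a=1$. On these, $\mathcal M$ acts as $\mathcal W$. By (A3) and translation invariance, the error in (4) is at most $5\eta+O(L^{-1/2})$. A large $L$ completes the proof. ∎

### 4. Exact preservation of the Gibbs state

**Lemma S.4.** *Suppose $\tau_A\notin V$. There is a constant $c_S$, depending only on $S$ and $\tau_A$, with the following property for all sufficiently small $\eta$. If an $\eta$-protocol exists, then there is a catalytic protocol in GPO that satisfies (4) with $\varepsilon=c_S\eta$.*

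*Proof.* Let $Q\neq0$ be the component of $\tau_A$ orthogonal to $V$, and put $M=I/2-Q/(4\|Q\|)$. Then

$$
\operatorname{Tr}[M\rho]=\tfrac12\quad\forall\rho\in S,\qquad u:=\operatorname{Tr}[M\tau_A]\in(0,\tfrac12).
$$

Set

$$
\lambda=\sqrt{\frac{u}{1-u}}<1,\qquad \kappa=2\sqrt{u(1-u)}<1,\qquad p=\frac{3\eta}{1-\kappa},
$$

and let $\eta$ be so small that $p<1$. Note that $u/\lambda=(1-u)\lambda=\kappa/2$.

Let $(\mathcal E,\omega)$ be an $\eta$-protocol. Fix $\delta>0$ so small that

$$
\mathcal E'=(1-\delta)\mathcal E+\delta\operatorname{Tr}[\cdot]\,\tau_B\otimes\omega
$$

is a $2\eta$-protocol with the same $\omega$. Let $\mathcal I$ be the channel that discards $A$, outputs $\tau_B$, and leaves $C$ untouched. For integers $1\le k<\ell$ and traceless Hermitian operators $Y_z$, all chosen below, define

$$
\mathcal E_z=\begin{cases}\mathcal I,&1\le z\le k,\\ \mathcal E'+\operatorname{Tr}[\cdot]\,\tau_B\otimes Y_z,&k<z\le\ell.\end{cases}
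$$

*The channel.* Add to the catalyst a register $Z$ with levels $0,\dots,\ell$. Give it the unnormalized Gibbs weights $g_0=p\kappa/2$ and $g_z=\lambda^z$ for $z\ge1$. The channel first measures the level. From a level $z\ge1$ it acts as follows.

- With probability $1-p$, it applies $\mathcal E_z$ and keeps the level.
- With probability $p$, it measures $\{M,I-M\}$ on $A$, outputs $\tau_B$, and leaves $C$ untouched. It moves one level up on outcome $M$ (staying if $z=\ell$) and one level down otherwise.

Consider the Gibbs input. The second branch sends weight $p(1-u)\lambda=g_0$ to level $0$. It sends weight $p\kappa_z\lambda^z$ to level $z\ge1$, where $\kappa_1=\kappa/2$, $\kappa_\ell=\kappa/2+u$, and $\kappa_z=\kappa$ otherwise. In all cases $\kappa_z\le\kappa$.

The operator still missing from the Gibbs output at level $z\ge1$ is therefore $\lambda^z\Sigma_z$, where

$$
\Sigma_z=(1-p\kappa_z)\,\tau_{BC}-(1-p)\,\mathcal E_z(\tau_{AC}),\qquad s_z:=\operatorname{Tr}\Sigma_z=p(1-\kappa_z)>0 .
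$$

Conservation of total weight gives $\sum_{z\ge1}\lambda^zs_z=g_0$. For $z\le k$ we have $\Sigma_z=s_z\tau_{BC}$. We complete the channel with a rule for level $0$.

- It jumps to $z\ge1$ with probability $\lambda^zs_z/g_0$. If $z\le k$, it applies $\mathcal I$. If $z>k$, it discards $AC$ and prepares $\Sigma_z/s_z$.

By construction, this map preserves the trace and the Gibbs state exactly. It is a channel once the $\mathcal E_z$ are channels and $\Sigma_z\ge0$.

*The catalyst.* For every $\rho\in S$, the level follows the same irreducible Markov chain, and this chain does not depend on the $Y_z$. Let $(q_z)$ be its stationary distribution. Balancing the flow between $\{0,\dots,z\}$ and its complement gives

$$
q_0=\tfrac p2q_1,\qquad q_1\le q_2\le\dots\le q_\ell. \tag{A8}
$$

The stationary flow from $0$ to $z$ is $e_zs_z$, where $e_z=q_1\lambda^z/\kappa\le q_z\lambda^z/\kappa$.

We take the catalyst $\omega\otimes\sum_zq_z|z\rangle\langle z|$. For an input in $S$, every branch that ends at a level $z\le k$ leaves $C$ in the state $\omega$. These levels are thus returned correctly.

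For $z>k$, write $\Sigma_z=\Sigma_z'-(1-p)\,\tau_B\otimes Y_z$, where

$$
\Sigma'_z=(1-p\kappa_z)\tau_{BC}-(1-p)\mathcal E'(\tau_{AC})\ \ge\ [p(1-\kappa)-2\eta]\,\tau_{BC}=\eta\,\tau_{BC}.
$$

The unnormalized output on $C$ at level $z$ is

$$
q_z\omega+(1-p)q_zY_z+e_z(\operatorname{Tr}_B\Sigma_z-s_z\omega).
$$

It equals $q_z\omega$ if we choose

$$
Y_z=\frac{e_z\,(s_z\omega-\operatorname{Tr}_B\Sigma_z')}{(1-p)(q_z-e_z)} .
$$

When $\lambda^k<\kappa$, these operators are well defined and traceless, and

$$
\|Y_z\|_1\le\frac{2\lambda^k}{(1-p)(\kappa-\lambda^k)}
$$

independently of $\ell$. Since $\omega$ and $\tau_C$ have full rank, we can fix $k$ so large that

$$
-\delta\omega\le Y_z\le\eta\tau_C,\qquad \|Y_z\|_1\le\eta .
$$

Then each $\mathcal E_z$ is a channel and each $\Sigma_z$ is positive semidefinite. We have obtained a catalytic protocol in GPO.

*The error.* By (A8), the levels $z\le k$ have total probability at most $(k+1)/\ell$. Except with probability at most $p+(k+1)/\ell$, the protocol applies some $\mathcal E_z$ with $z>k$ and keeps the level. The error in (4) is therefore at most

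$$
3\eta+2p+2(k+1)/\ell .
$$

A large $\ell$ proves the lemma with $c_S=4+6/(1-\kappa)$. ∎

Lemmas S.3 and S.4 together prove the direct part of Theorem 2, including (4). ∎

## Appendix B: Catalytic black box work extraction (Proof of Theorem 3)

Given a protocol that charges the battery with error $\varepsilon$, put $M=\mathcal E_\omega^\dagger(|1\rangle\langle1|)$. The first condition in (5) holds by definition. The second follows from (A1) and data processing under the measurement of the battery.

Conversely, let $M$ and $m$ satisfy (5). The channel

$$
\rho\mapsto\operatorname{Tr}[M\rho]\,|1\rangle\langle1|+\operatorname{Tr}[(I-M)\rho]\,|0\rangle\langle0|
$$

satisfies (3). For any $0<t<1$, Theorem 2 thus gives a protocol that fails with probability at most $(1+t)\varepsilon$ on $S$.

We then set the battery to $|1\rangle$ with probability $t$. This step maps $\mu_m$ to $\mu_{m'}$ with $1/m'=t+(1-t)/m$, so it is a GPO onto the battery with parameter $m'$. The failure probability becomes at most $(1-t^2)\varepsilon$. Since $m'\to m$ as $t\to0$, the first statement follows.

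For (6), the lower bound is trivial if $F(\sigma_S)=0$. Otherwise, $M=I$ and $\log m=F(\sigma_S)$ satisfy (5).

For the upper bound, write $\sigma_S=\sum_i\alpha_i\rho_i$ with finitely many $\rho_i\in S$. For any test in (5), the number $q=\operatorname{Tr}[M\sigma_S]$ satisfies $q\ge1-\varepsilon\sum_i|\alpha_i|$. With $h_2$ the binary entropy,

$$
q\log m-h_2(q)\le d(q\|1/m)\le F(\sigma_S).
$$

Letting $\varepsilon\to0$ proves (6). ∎

## Appendix C: Catalysis under covariant and thermal operations

### 1. Removing coherence from the catalyst (Proof of Lemma 6)

We use the structure theorem for fixed points of a channel [23]. Let $T$ be a channel on a finite-dimensional system, and let $C_0$ be the span of the supports of its fixed states. Then $C_0$ is invariant under the Kraus operators of $T$, and it has a decomposition $C_0=\bigoplus_jC_j\otimes C_j'$ with two properties.

- The fixed points of $T$ are exactly the operators $\bigoplus_j\omega_j\otimes X_j$, where the $\omega_j$ are certain full-rank states and the $X_j$ are arbitrary.
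- The commutant of the Kraus operators restricted to $C_0$ and their adjoints is $\mathcal N=\bigoplus_jI\otimes\mathcal L(C_j')$.

For an operator $X$ on $A$, put $T_X(Y)=\operatorname{Tr}_B\mathcal E(X\otimes Y)$. We apply the structure theorem to $T=T_{\rho_0}$, where $\rho_0$ is a rest point.

*Time invariance of the decomposition.* Let $\mathcal K$ be the span of the operators $\langle b|K|a\rangle$ on $C$, where $K$ is a Kraus operator of $\mathcal E$, $|a\rangle\in\mathcal H_A$, and $|b\rangle\in\mathcal H_B$. For every $X>0$, the Kraus operators of $T_X$ span $\mathcal K$. Since $T_I$ is covariant, $\mathcal K$ is invariant under time translations.

We claim that $C_0$ is the sum of the minimal nonzero $\mathcal K$-invariant subspaces. Every nonzero invariant subspace carries a fixed state of $T$, and the support of a fixed state is invariant. A minimal invariant subspace is therefore the support of a fixed state and lies in $C_0$. Conversely, each $C_j\otimes|v\rangle$ is invariant and carries exactly one fixed state, which has full rank there. It is thus minimal, and the claim follows.

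Consequently, $C_0$ and $\mathcal N$ are invariant under time translations. Derivations of a finite-dimensional $C^*$-algebra are inner, so

$$
H_C|_{C_0}=\bigoplus_jH_j\otimes I+H',\qquad H'=\bigoplus_jI\otimes H_j'\in\mathcal N,
$$

with Hermitian $H_j$ and $H_j'$.

*Use of the rest point.* Denote time translates by $\rho_0(t)$ and $\omega(t)$. Covariance gives $T_{\rho_0(t)}(\omega(t))=\omega(t)$. Differentiating at $t=0$,

$$
T_{\dot\rho_0}(\omega)+T_{\rho_0}(\dot\omega)=\dot\omega .
$$

By (7), $\dot\rho_0$ is a traceless element of $V$, so (1) gives $T_{\dot\rho_0}(\omega)=0$. Hence $[H_C,\omega]$ is a fixed point of $T$.

Write $\omega=\bigoplus_j\omega_j\otimes X_j$. The operator $[H',\omega]$ is also a fixed point. Subtracting it, we find $[H_j,\omega_j]\otimes X_j=\omega_j\otimes Z_j$ for some $Z_j$. The partial trace over $C_j$ shows that $Z_j=0$. Therefore

$$
\omega(t)=e^{-iH't}\,\omega\,e^{iH't}.
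$$

Each Kraus operator of $\mathcal E$ maps $\mathcal H_A\otimes C_0$ into $\mathcal H_B\otimes C_0$ and commutes there with $H'$. For every $X$ it follows that

$$
\mathcal E(X\otimes\omega(t))=e^{-iH't}\,\mathcal E(X\otimes\omega)\,e^{iH't}.
$$

Thus $\omega(t)$ satisfies (1), and $\mathcal E_{\omega(t)}=\mathcal E_\omega$. Averaging over $t$ proves the lemma. ∎

### 2. A classical version of the construction

We use the following standard fact [1, 22]. Fix energy eigenbases of an input and an output system, and a stochastic matrix that maps the input Gibbs distribution to the output Gibbs distribution. Then dephasing in the input basis, followed by this matrix, is a limit of thermal operations.

**Lemma S.5.** *Suppose that all states in $S$ and the target $\rho'$ are diagonal in fixed energy eigenbases, and that $F(\rho')\le F(\sigma_S)$. Then $\rho'$ is preparable from $S$ under TO with diagonal catalysts.*

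*Proof.* If $\tau_A\in\mathcal A(S)$, then $\rho'=\tau_B$ and there is nothing to prove. Otherwise, we run the construction of Appendix A for the constant channel. As there, we may assume that $\rho'$ has full rank.

The state $\sigma$ of Lemma S.1 is diagonal, so $U_1$ and $U_2$ permute basis vectors. In Lemma S.2 we take $\psi=I_n/n$ instead. Then

$$
\mathcal W_0(X\otimes\psi)=\sum_{a,b}X_{aa}\,\rho'_{bb}\,|b\rangle\langle b|\otimes\psi_{w(a,b)}
$$

for integers $w(a,b)$ independent of $n$. Since $\|\psi_w-\psi\|_1\to0$, the approximation in that lemma still holds. The operator $\Xi_n$ now equals its stated limit. We replace $\Xi^+$ by its diagonal part, which has the same means on $S$.

In Lemmas S.3 and S.4, the operators $\Omega$, $R_y(X)$, $\varphi_y$, $M$, $Y_z$, and $\Sigma_z$ are then all diagonal. The final catalyst is diagonal, and the final channel maps diagonal operators to diagonal operators. Its restriction to them is a Gibbs-preserving stochastic matrix, to which the quoted fact applies. ∎

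### 3. Proof of Theorem 7

*Converse part.* By assumption or by Lemma 6, the catalyst is incoherent. Covariance gives

$$
\mathcal E(\mathcal P(\rho)\otimes\omega)=\mathcal P\big(\mathcal E(\rho\otimes\omega)\big).
$$

So $(\mathcal E,\omega)$ is a catalytic protocol in GPO for the box $\mathcal P(S)$, and $\mathcal E_\omega(\mathcal P(\rho))=\mathcal P(\mathcal E_\omega(\rho))$. Pinching does not increase the distance to an incoherent target, and it preserves the charging probability. Corollary 4 and Theorem 3, applied to $\mathcal P(S)$, give both upper bounds.

*Direct part.* Let $\sigma=\sigma_{\mathcal P(S)}$, which commutes with $H_A$. We first show that every $\rho\in\mathcal A(\mathcal P(S))$ is supported within the support of $\sigma$. With $\rho_t=(1-t)\sigma+t\rho$,

$$
F(\rho_t)=(1-t)F(\sigma)+tF(\rho)-(1-t)D(\sigma\|\rho_t)-tD(\rho\|\rho_t).
$$

If the support condition failed, then $D(\rho\|\rho_t)\to\infty$ as $t\to0$. This would give $F(\rho_t)<F(\sigma)$ for small $t>0$, a contradiction.

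It follows that $\rho_t\in\mathcal A(\mathcal P(S))$ for small $t$ of either sign, so the derivative of $F(\rho_t)$ vanishes at $t=0$. Let $\Pi$ be the support projector of $\sigma$, and put $Q=\Pi(\log\sigma-\log\tau_A)\Pi$, with $\log\sigma$ taken on the support. We obtain

$$
\operatorname{Tr}[\rho\,\Pi]=1,\qquad \operatorname{Tr}[\rho\,Q]=F(\sigma)\qquad\forall\rho\in\mathcal P(S). \tag{C1}
$$

Choose a common eigenbasis of $\sigma$ and $H_A$. Let $S'$ be the image of $S$ under dephasing in this basis, which is also the image of $\mathcal P(S)$. Since $\Pi$ and $Q$ are diagonal, (C1) holds on $S'$, and hence on $\mathcal A(S')$. For every $\rho\in\mathcal A(S')$,

$$
F(\rho)=D(\rho\|\sigma)+\operatorname{Tr}[\rho Q]\ge F(\sigma).
$$

Dephasing in an energy eigenbasis is a thermal operation. Following it by the protocols of Lemma S.5 for $S'$, we can prepare any incoherent $\rho'$ with $F(\rho')\le F(\sigma)$. These protocols lie in $\mathrm{TO}\subset\mathrm{GPC}$ and use incoherent catalysts.

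If $F(\sigma)>0$, the target $\rho'=|1\rangle\langle1|$ with $\log m=F(\sigma)$ gives the lower bound in (8). If $F(\sigma)=0$, that bound is trivial. ∎
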